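# Function-Value Analysis of OGM-G via Conservation Laws with Two Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether OGM-G, the optimal fixed-step method for making gradients small, also minimizes the function. Using the conservation law of Suh, Roh, and Ryu with two centers, we show that it does not. We compute its exact worst-case objective gap after $N$ steps, for every $N$. For $L$-smooth convex functions and initial distance $R$, this gap is at least $LR^2/10$ and tends to $LR^2/8$. We also find the exact worst case of the OGM-G ODE, in which a quarter of the initial gap survives any horizon. On a fixed function, the outputs of OGM-G form a minimizing sequence in finite dimension, but need not in Hilbert space. Finally, we show that restarting OGM-G with doubling horizons attains the optimal order for both function values and gradients, with no Nesterov phase.

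## 1 Introduction

OGM-G is well understood as a method for reducing gradients, but its effect on the function value appears to be unknown. There is reason for optimism: on quadratics it returns the same point as OGM, which reduces function values at the optimal rate.

Suh, Roh, and Ryu (2022) derived a conservation law for the OGM-G ODE that holds around an arbitrary center. They center it at the terminal point, discard a nonnegative integral, and obtain the gradient bound. We keep that integral and use it to move the center to a minimizer.

This gives sharp answers in continuous and discrete time. In the worst case, no number of OGM-G steps brings the gap below a constant, and for $N\ge3$ additional steps make the guarantee worse. The bad instances start with a large gradient, which is exactly what a previous run of OGM-G removes. We use this observation to recover acceleration by restarting.

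### 1.1 Preliminaries and notation

Throughout, $f$ is convex and $L$-smooth on a real Hilbert space, and $f_\star=\inf f>-\infty$. We write $X_\star$ for a minimizer when one is assumed to exist. Let $x^+=x-\nabla f(x)/L$.

In discrete-time proofs we normalize $L=1$ and put $\phi(x)=f(x)-\frac12\|\nabla f(x)\|^2$. The cocoercivity inequality (Nesterov, 2018, Theorem 2.1.5) then reads

$$\phi(y)\ge\phi(x)+\langle\nabla f(x),y^+-x^+\rangle.\tag{1}$$

We also use the standard facts $f(x^+)\le\phi(x)$, $\|\nabla f(x^+)\|\le\|\nabla f(x)\|$, and $\|x-\frac12\nabla f(x)-X_\star\|\le\|x-X_\star\|$.

**OGM-G.** Given $N\ge1$, define positive numbers by $\theta_N=1$, $\theta_i^2-\theta_i=\theta_{i+1}^2$ for $1\le i<N$, and $\theta_0^2-\theta_0=2\theta_1^2$. With $x_{-1}^+:=x_0$, OGM-G is

$$x_{i+1}=x_i^++\frac{(\theta_i-1)(2\theta_{i+1}-1)}{\theta_i(2\theta_i-1)}(x_i^+-x_{i-1}^+)+\frac{2\theta_{i+1}-1}{2\theta_i-1}(x_i^+-x_i)\tag{2}$$

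for $0\le i<N$. Write $g_i=\nabla f(x_i)$ and $\phi_i=\phi(x_i)$. Kim and Fessler (2021, Theorem 6.1) proved $\|g_N\|^2\le2L(f(x_0)-f_\star)/\theta_0^2$ and $\theta_0^2\ge(N+1)^2/2$.

**OGM-G ODE.** On $\mathbb R^n$, the continuous-time model is

$$\ddot X+\frac3{T-t}\dot X+2\nabla f(X)=0,\qquad X(0)=X_0,\quad\dot X(0)=0.\tag{3}$$

By Suh et al. (2022, Lemma 4.1), $X$ extends continuously to $T$, and $\dot X(t)/(t-T)\to\nabla f(X(T))$ as $t\to T$.

**A one-sided Huber function.** For $\varepsilon>0$, let $h_\varepsilon(x)=x^2/2$ if $x\ge-\varepsilon$, and $h_\varepsilon(x)=-\varepsilon x-\varepsilon^2/2$ otherwise. This function is convex and $1$-smooth, and $h_\varepsilon'\ge-\varepsilon$.

### 1.2 Prior work

Kim and Fessler (2021) found OGM-G by performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Their table of rates has no function-value entry for it. Lee et al. (2021) and Diakonikolas and Wang (2022) gave Lyapunov analyses, and Suh et al. (2022) introduced and analyzed (3). For function values these analyses give $f(x_N)\le f(x_0)$, and we know of no better bound.

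Grimmer et al. (2026) proved that OGM-G is the unique optimal fixed-step method for its gradient criterion. It is the H-dual of OGM (Kim et al., 2023), and H-dual methods have the same output on quadratics (Shu and Wang, 2026, Lemma 8). The opposite question, how well OGM reduces gradients, was studied by Kim and Fessler (2018).

The optimal $\mathcal O(L^2R^2/N^4)$ rate for the squared gradient norm was obtained by running a Nesterov-type method before OGM-G (Nesterov et al., 2021). Lemniscate acceleration (Kim et al., 2026) has the best fixed-step constant for this criterion (Grimmer et al., 2026). Vernimmen and Glineur (2026) use blocks of OGM-G, each started afresh from $x_0$, to study gradient bounds at many horizons.

### 1.3 Contribution

Our main contribution is the exact function-value performance of OGM-G, for the ODE (Theorem 3.1 and Corollary 3.2) and for the method at every $N$ (Theorem 4.1). We then determine the behavior on a fixed function as $N\to\infty$ (Theorem 4.2). Finally, we show that the OGM-G mechanism alone yields both optimal rates when restarted (Theorem 5.2).

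## 2 Conservation laws with two centers

We first change time so that the ODE and the method can be treated together. For (3), set

$$s=\frac{(T-t)^2}4,\qquad S=\frac{T^2}4,\qquad Y(s)=X(t),\qquad u(s)=\frac{\dot X(t)}{t-T}.$$

The run starts at $s=S$ and ends at $s=0$. With $g=\nabla f(Y)$ and primes denoting $d/ds$, equation (3) becomes

$$Y'=2u,\qquad su'=u-g,\qquad u(S)=0.\tag{4}$$

In particular, $Z=Y-su$ satisfies $Z'=g$.

Let $F=f(Y)$ and $E=F+s\|u\|^2$, and let $\ell_s(x)=F(s)+\langle g(s),x-Y(s)\rangle$. For a center $y$ and a number $\varphi$, put $\Psi=E-\varphi-\langle u,Y-y\rangle$. From (4) and $F'=2\langle g,u\rangle$ we get

$$E'=3\|u\|^2,\qquad\Big(\frac\Psi s\Big)'=\frac{\varphi-\ell_s(y)}{s^2}.\tag{5}$$

With $\varphi=f(y)$, these are the conservation laws of Suh et al. for the dilations $(T-t)^\alpha(X-y)$ with $\alpha=0$ and $\alpha=-2$.

**The method as an exact trajectory.** For OGM-G, put $s_0=S=\theta_0^2/2$, $s_i=\theta_i^2$ for $1\le i\le N$, and $s_{N+1}=0$. Then $s_{i+1}/s_i=1-1/\theta_i$ for $0\le i\le N$.

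**Lemma 2.1.** *Solve (4) with $g=g_i$ on $[s_{i+1},s_i)$ and $Y(S)=x_0-g_0/2$. Then, for $0\le i\le N$,*

$$Y(s_{i+1})=x_i^+,\qquad x_i-x_{i-1}^+=-(2\theta_i-1)u(s_i).$$

*Proof.* On each interval, $u-g_i$ is proportional to $s$. Hence $u_i=u(s_i)$ satisfies $u_0=0$ and $u_{i+1}=(1-1/\theta_i)u_i+g_i/\theta_i$. By (2), the vectors $-(x_i-x_{i-1}^+)/(2\theta_i-1)$ satisfy the same recursion, which proves the second claim. Consequently,

$$x_{i-1}^+-x_i^+=(2\theta_i-1)u_i+g_i=\theta_i(u_i+u_{i+1}).$$

Since $u$ is piecewise affine, $Y(s_i)-Y(s_{i+1})=(s_i-s_{i+1})(u_i+u_{i+1})$. This equals $g_0/2$ for $i=0$ and $x_{i-1}^+-x_i^+$ for $i\ge1$. ∎

For the method, define $\ell_s(x)=\phi_i+\langle g_i,x-x_i^+\rangle$ on $[s_{i+1},s_i)$, and extend $g$ and $\ell_s$ to $s=S$ using $i=0$. Put $F(s)=\ell_s(Y(s))$, so that $F(S)=f(x_0)$ and $F(s_{i+1})=\phi_i$. Define $E$, $\Psi$, and $Z$ as before.

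Call $s_1,\dots,s_{N+1}$ the *nodes*. For the ODE, every $s$ is a node. By (1) or by convexity, both settings satisfy

$$\ell_s(Y(\sigma))\le F(\sigma)\quad\text{for every node }\sigma,\qquad\ell_s(X_\star)\le f_\star.\tag{6}$$

For the method, (5) holds between nodes. By (6), the functions $F$, $E$, and $\Psi$ can only jump upward as $s$ crosses a node.

**Moving the center.** In both settings, write

$$p=Y(0),\qquad G=g(0),\qquad e=E-F(0),\qquad D(s)=F(0)-\ell_s(p)\ge0.$$

**Lemma 2.2.** *For the ODE and for the method, $dE\ge3\|u\|^2ds$ as measures, and*

$$e(s)-\langle u(s),Y(s)-p\rangle-s\|G\|^2\ge s\int_0^s\frac{D(\sigma)}{\sigma^2}\,d\sigma\ge0.\tag{7}$$

*If $\ell_\sigma(y)\le\varphi$ for all $\sigma$, then*

$$s(F(0)-\varphi)+\langle Z(s)-p,y-p\rangle\le\int_0^sD(\sigma)\,d\sigma.\tag{8}$$

*Proof.* The first claim follows from (5) and the sign of the jumps. As $s\to0$, we have $u\to G$, $(Y-p)/s\to2G$, and $e/s\to3\|G\|^2$. So $\Psi/s\to\|G\|^2$ for the center $p$ with $\varphi=F(0)$, and integrating (5) gives (7). For (8), integrate $\varphi\ge\ell_\sigma(y)=F(0)-D(\sigma)+\langle g(\sigma),y-p\rangle$ and use $Z'=g$. ∎

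**Connection with proximal steps.** Taking $s=S$ and using $\int_0^SD\le S^2\int_0^SD/\sigma^2$, we obtain

$$\varphi\ge F(0)+\Big\langle\frac{Y(S)-p}S,\,y-p\Big\rangle-\delta,\qquad\delta=F(S)-F(0)-S\|G\|^2.\tag{9}$$

For the ODE, this says that $4(X_0-X(T))/T^2$ is a $\delta$-subgradient of $f$ at $X(T)$. Thus $X(T)$ is an inexact proximal point of the kind studied by Salzo and Villa (2012), and its error $\delta$ is the slack in the gradient bound of Suh et al. Functions with much slack in that bound are therefore the candidates for poor function values.

## 3 Continuous-time analysis of function values

**Theorem 3.1.** *For every $y\in\mathbb R^n$, the solution of (3) satisfies*

$$f(X(T))-f(y)\le\frac14\big(f(X_0)-f(y)\big)+\frac{9\|X_0-y\|^2}{16T^2}.$$

*Proof outline.* We combine the law centered at $y$, the law (7) centered at $X(T)$, and the tangent plane at $X(T)$. With suitable nonnegative weights, the unknown energy $e(s)$ cancels and the remainder is an integral of squares. Appendix A gives the full proof. ∎

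This inequality determines the worst case completely.

**Corollary 3.2.** *Let $n\ge2$ and $\Delta,R>0$. Over all smooth convex $f$, with arbitrary $L$, such that $f(X_0)-f_\star\le\Delta$ and $\|X_0-X_\star\|\le R$,*

$$\sup\big(f(X(T))-f_\star\big)=\begin{cases}\Delta-\dfrac{T^2\Delta^2}{4R^2}&\text{if }T^2\Delta\le\frac32R^2,\\[2mm]\dfrac\Delta4+\dfrac{9R^2}{16T^2}&\text{otherwise.}\end{cases}$$

*Proof.* Apply Theorem 3.1 at $y=X_0+\lambda(X_\star-X_0)$ with $\lambda\in[0,1]$. By convexity, the final gap is at most $(1-\frac34\lambda)\Delta+9\lambda^2R^2/(16T^2)$. The choice $\lambda=\min\{1,2T^2\Delta/(3R^2)\}$ gives the upper bound.

For the lower bound, let $\xi$ solve (3) for $h_\varepsilon$ with horizon $T'$, where $\xi(0)=1$ and $\varepsilon=1/(\sqrt2T')$. As $T'\to\infty$, it converges in $C^1$ on bounded intervals to the solution of $\ddot\xi+2\max\{\xi,0\}=0$. That solution reaches $0$ with velocity $-\sqrt2$ at time $\pi/\sqrt8$. At this time, $Z=\xi+(T'-t)\dot\xi/4=-\sqrt2T'/4+o(T')$. Since $Z'=g\ge-\varepsilon$,

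$$\xi(T')\le-\frac{\sqrt2T'}4+\frac{\varepsilon T'^2}4+o(T')=-\frac{T'}{4\sqrt2}+o(T').$$

Hence $h_\varepsilon(\xi(T'))\ge\frac18-o(1)$, whereas $h_\varepsilon(\xi(0))=\frac12$.

Now put $\mu=\min\{\Delta/R,3R/(2T^2)\}$ and $\Delta_2=\Delta-\mu R$. For small $\rho>0$, take

$$f(x_1,x_2)=f_1(x_1)+2\Delta_2h_\varepsilon(x_2/\rho),\qquad X_0=\big(\sqrt{R^2-\rho^2},\,\rho\big),$$

where $f_1$ is the Huber function equal to $\mu|x_1|-\mu\rho/2$ for $|x_1|\ge\rho$. The first coordinate stays in the linear region and decreases by $\mu T^2/4$. If $\Delta_2>0$, the second coordinate is a rescaling of $\xi$ with $T'=T\sqrt{2\Delta_2}/\rho$, and we choose $\varepsilon$ accordingly. As $\rho\to0$, the final gap is at least $\mu(R-\mu T^2/4)+\Delta_2/4-o(1)$, which is the stated value. ∎

In this example, a steep slope throws the trajectory through the minimizer and far up a shallow slope. The friction stops it there, where the gradient is small but the function value is not.

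## 4 Discrete-time analysis of function values

### 4.1 The exact worst case

**Theorem 4.1.** *Assume $f$ has a minimizer $X_\star$. For every $N\ge1$, OGM-G satisfies*

$$f(x_N)-f_\star\le C_NL\|x_0-X_\star\|^2,\qquad C_N=\frac{(\theta_0-1)^2}{8(\theta_0^2-\theta_0-1)}.$$

*For every $N$, equality holds for some $f$ on $\mathbb R$ with $x_0\ne X_\star$.*

As a function of $\theta_0\ge2$, this constant decreases from $1/8$ to $1/10$ at $\theta_0=3$, and then increases toward $1/8$. Thus $C_1=1/8$, every $C_N$ is at least $1/10$, and $C_N$ increases to $1/8$ for $N\ge3$.

*Proof outline.* Equality holds for $h_\varepsilon$ with $x_0=1$ and $\varepsilon=(\theta_0-1)/(2(\theta_0^2-\theta_0-1))$. For the upper bound, we apply (7) and (8) at $s=s_1$ and add three instances of (1). The remainder is a quadratic form in three vectors, regardless of $N$. Appendix B gives the full proof. ∎

### 4.2 A fixed function

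The worst function in Theorem 4.1 depends on $N$. We now fix $f$ and $x_0$, and write $x^{(N)}$ for the output of OGM-G with horizon $N$.

**Theorem 4.2.**

1. *For every $f$ and $x_0$, $\ \limsup_{N\to\infty}\big(f(x^{(N)})-f_\star\big)\le\frac14\big(f(x_0)-f_\star\big)$.*
2. *In finite dimension, $f(x^{(N)})\to f_\star$.*
3. *On $\ell^2$, there are a smooth convex $f$ with a minimizer and an $x_0$ with $f(x_0)>f_\star$ for which equality holds in part 1.*

*Proof.* For part 1, fix $y$ and put $d=Y(S)-p$ and $r=y^+-Y(S)$. The vector $r$ does not depend on $N$. By (1), we may apply (9) with center $y^+$ and $\varphi=\phi(y)$. Adding twice the inequality $\phi(y)\ge\phi_N+\langle G,d+r\rangle$ gives

$$f(x_0)+3\phi(y)\ge4\phi_N+\frac{\|d+SG\|^2+\langle d+SG,r\rangle}S+\langle G,r\rangle\ge4\phi_N-\frac{\|r\|^2}{4S}-\|G\|\|r\|.$$

By (7), $S\|G\|^2\le f(x_0)-f_\star$, so $G\to0$. Therefore $4\limsup f(x^{(N)})\le f(x_0)+3f(y)$, and we take the infimum over $y$.

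For part 2, note that

$$\|Y(S)-p\|^2\le4S\int_0^S\|u\|^2ds\le\tfrac43S\big(f(x_0)-f_\star\big).$$

Every subsequence therefore has a further subsequence along which $x^{(N)}/\sqrt S$ converges to some $v$. For any $x$, we have $\langle\nabla f(x),x^{(N)}-x\rangle\le f(x^{(N)})-f(x)$, and the right side is bounded above. Dividing by $\sqrt S$ shows that $\langle\nabla f(x),v\rangle\le0$ for all $x$. Hence, for any $y$,

$$f(x^{(N)})-f(y)\le\langle G,x^{(N)}-y\rangle\le\Big\langle\sqrt S\,G,\ \frac{x^{(N)}-y}{\sqrt S}-v\Big\rangle\to0$$

along this subsequence. This proves part 2. Part 3 is proved in Appendix C. ∎

## 5 Acceleration via restarts with doubling horizons

Theorem 3.1 does not by itself show that restarts accelerate, because a run can end far from every minimizer. The following estimate also accounts for the gradient $g(S)$ at the starting point.

**Lemma 5.1.** *For the ODE and for the method,*

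$$\frac12\|p-X_\star\|^2+\frac{4S}3\big(F(0)-f_\star\big)+\frac{4S^2}9\|G\|^2\le\frac12\|Y(S)-X_\star\|^2+\frac S3\big(F(S)-f_\star\big)+\frac{S^2}{100}\|g(S)\|^2.$$

*Proof.* Let $f_\star=0$. By (4) and (6),

$$\tfrac12\big(\|Z-X_\star\|^2\big)'\ge F-s\langle g,u\rangle=E-3s\|u\|^2+\tfrac12\big(s^2\|u\|^2\big)'.$$

Integrating over $[0,S]$ gives

$$\begin{aligned}&\tfrac12\|Y(S)-X_\star\|^2-\tfrac12\|p-X_\star\|^2+\tfrac S3F(S)-\tfrac{4S}3F(0)\\&\qquad\ge\int_0^S\big(\tfrac{4S}3-s\big)\,dE-3\int_0^Ss\|u\|^2ds\\&\qquad\ge2\int_0^{2S/3}e\,ds-6\int_{2S/3}^S\big(s-\tfrac{2S}3\big)\|u\|^2ds.\end{aligned}$$

The last step uses $dE\ge3\|u\|^2ds$ to eliminate $u$ on $[0,2S/3]$ and to eliminate $dE$ on the rest.

By (7), $e\ge s\|G\|^2+\frac14(\|Y-p\|^2)'$, so the first term is at least $\frac49S^2\|G\|^2$. Appendix D proves

$$\|u(s)\|\le\tfrac54(1-s/S)\|g(S)\|\qquad\text{for }s\in[2S/3,S].\tag{10}$$

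The subtracted term is therefore at most $6\cdot\frac{25}{16}\cdot\frac1{972}S^2\|g(S)\|^2\le\frac1{100}S^2\|g(S)\|^2$. ∎

**Theorem 5.2.** *Assume $f$ has a minimizer $X_\star$, and let $R=\|w_0-X_\star\|$. For $k\ge0$, run OGM-G from $w_k$ with horizon $N_k=2^k$ and set $w_{k+1}=x_{N_k}^+$. Computing $w_{k+1}$ takes at most $3N_k$ gradient evaluations in total, and*

$$f(w_{k+1})-f_\star\le\frac{3LR^2}{(N_k+1)^2},\qquad\sum_{k=0}^\infty(N_k+1)^4\|\nabla f(w_{k+1})\|^2\le64L^2R^2.$$

*Moreover, $w_k$ converges weakly to a minimizer.*

*Proof.* The number of evaluations is $\sum_{j\le k}(2^j+1)\le3N_k$.

Let $S_k$ be the value of $S$ in run $k$, so that $S_0=2$ and $S_k\ge(N_k+1)^2/4$. The sequence $\vartheta_0=0$, $\vartheta_{j+1}=\frac12+(\frac14+\vartheta_j^2)^{1/2}$ has decreasing increments, and $\theta_1=\vartheta_N$. Doubling $N$ therefore at most doubles $\theta_1$, and also $\theta_0=\frac12+(\frac14+2\theta_1^2)^{1/2}$. Hence $S_{k+1}\le4S_k$.

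Define

$$V_k=\frac12\|w_k-X_\star\|^2+\frac{S_k}3\big(f(w_k)-f_\star\big)+\frac{S_k^2}{100}\|\nabla f(w_k)\|^2.$$

Lemma 5.1 and the three facts following (1) give

$$\frac12\|w_{k+1}-X_\star\|^2+\frac{4S_k}3\big(f(w_{k+1})-f_\star\big)+\frac{4S_k^2}9\|\nabla f(w_{k+1})\|^2\le V_k.$$

Since $\frac49-\frac{16}{100}>\frac14$, we get $V_{k+1}+\frac14S_k^2\|\nabla f(w_{k+1})\|^2\le V_k$. Both rates now follow from $V_0\le(\frac12+\frac13+\frac1{25})R^2\le R^2$.

Finally, $(w_k)$ is bounded and its weak cluster points are minimizers. Let $y$ and $y'$ be two of them. As in Jang and Ryu (2025), subtract the convergent sequences $V_k$ centered at $y$ and at $y'$. Then $\langle w_k,y-y'\rangle$ converges, which forces $y=y'$. ∎

### 5.1 Discussion

**No Nesterov phase is needed.** The same proof applies to (3) with $T_k=2^kT_0$. At the end of each run, after total time $t$, it gives rates $\mathcal O(1/t^2)$ for the function value and $o(1/t^4)$ for the squared gradient norm. Suh et al. reach the order $1/t^4$ by first running Nesterov's ODE. Our result shows that the OGM-G mechanism suffices.

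**Limitations.** Theorem 5.2 is optimal in order but not in its constants. OGM and lemniscate acceleration are better for their respective criteria. We have also not determined the largest growth ratio $N_{k+1}/N_k$ for which the rates persist.

## 6 Conclusion

Using the conservation law at two centers determines the function-value performance of OGM-G exactly. A single run can leave a quarter of the initial gap, however long it is, while runs of doubling length converge at the optimal order. It would be interesting to find the corresponding exact results for damping $r/(T-t)$ with $r>3$ and for composite variants of OGM-G.

## Appendix A. Proof of Theorem 3.1

Replacing $f$ by $Sf$ and rescaling time, assume $S=1$. Translate so that $y=0$ and $f(y)=0$. We must show $F(0)\le\frac14F(1)+\frac9{64}\|Y(1)\|^2$.

With $\Psi=E-\langle u,Y\rangle$, define

$$\begin{aligned}I_1&=s\Psi'-\Psi,&I_2&=e-\langle u,Y-p\rangle-s\|G\|^2,\\I_3&=e-\tfrac13se'-\langle G,Y-p\rangle,&I_4&=\langle G,p\rangle-F(0).\end{aligned}$$

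We have $I_1\ge0$ by (5) and convexity, and $I_2\ge0$ by (7). Since $e-\frac13se'=f(Y)-f(p)$, the tangent plane at $p$ gives $I_3\ge0$ and $I_4\ge0$.

Define nonnegative weights as follows.

| | $a_1$ | $a_2$ | $a_3$ | $P$ |
|---|---|---|---|---|
| $0\le s<1/3$ | $8/3$ | $16/3$ | $0$ | $0$ |
| $1/3\le s\le1$ | $3-s$ | $(1-s)(1+3s)/s$ | $3-1/s$ | $4-1/s$ |

The measure $dP$ consists of a unit mass at $1/3$ and the density $s^{-2}$ on $(1/3,1)$. Direct computation gives

$$a_1+(sa_1)'=a_2+P,\qquad a_3+\tfrac13(sa_3)'=P,$$

$$da_2=-(1+3s^2)\,dP,\qquad a_3\,ds=s(3s-1)\,dP,$$

as well as $\int(a_2+P)\,ds=\frac{40}9$ and $\int sa_2\,ds=\frac89$. All integrals are over $[0,1]$. Integration by parts yields

$$\begin{aligned}\int a_1I_1\,ds&=2F(1)-\tfrac{40}9F(0)-\int(a_2+P)\big(e-\langle u,Y\rangle\big)\,ds,\\\int a_3I_3\,ds&=\int Pe\,ds-\tfrac23\big(F(1)-F(0)\big)-\int a_3\langle G,Y-p\rangle\,ds.\end{aligned}$$

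On adding $\int a_2I_2\,ds+\frac{14}9I_4$, the terms in $e$ cancel and we obtain

$$0\le\tfrac43F(1)-\tfrac{16}3F(0)+Q-\tfrac89\|G\|^2+\tfrac{14}9\langle G,p\rangle,\tag{11}$$

where

$$Q=\int\big(P\langle u,Y\rangle+a_2\langle u,p\rangle-a_3\langle G,Y-p\rangle\big)\,ds.$$

Put $\bar Y(s)=(1+3s^2)p-2s(3s-1)G$. Using $u=Y'/2$ and integrating by parts again,

$$\begin{aligned}Q&=\tfrac34\|Y(1)\|^2-\tfrac14\int\|Y\|^2dP+\tfrac12\int\langle Y-p,\bar Y\rangle\,dP\\&=\tfrac34\|Y(1)\|^2-\tfrac14\int\|Y-\bar Y\|^2dP+\tfrac14\int\big(\|\bar Y-p\|^2-\|p\|^2\big)\,dP.\end{aligned}$$

The moments

$$\int(9s^4-1)\,dP=0,\qquad\int s^3(3s-1)\,dP=\tfrac{14}{27},\qquad\int s^2(3s-1)^2\,dP=\tfrac89$$

show that the last term of $Q$ equals $\frac89\|G\|^2-\frac{14}9\langle G,p\rangle$. Thus (11) implies $\frac{16}3F(0)\le\frac43F(1)+\frac34\|Y(1)\|^2$. ∎

## Appendix B. Proof of Theorem 4.1

Normalize $L=1$, $X_\star=0$, and $f_\star=0$. Write

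$$\theta=\theta_0,\qquad k=\frac{\theta-1}2,\qquad\tau=s_1=k\theta,\qquad c=1-\frac1\tau,\qquad d=\frac1{2\tau}.$$

Then $C_N=k^2/(2(2\tau-1))$. Put $q=x_0^+$, $w=-kg_0$, and $z=\tau g_N$. By Lemma 2.1, $Y(\tau)=q$, $u(\tau)=g_0/\theta=-w/\tau$, and $Z(\tau)=q+w$.

### B.1 Upper bound

Define

$$\begin{aligned}J_1&=\tau(\phi_0-\phi_N)+\|w\|^2+\langle w,q-p\rangle-\|z\|^2,\\J_2&=\langle q+w-p,p\rangle-\tau\phi_N,\\J_3&=\langle z,p\rangle-\tau\phi_N,\\J_4&=\tau(\phi_0-\phi_N)-\langle z,q-p\rangle,\\J_5&=-\theta\langle w,q\rangle-\tau\phi_0.\end{aligned}$$

By (1), $J_3,J_4,J_5\ge0$. By (7) and (8) at $s=\tau$,

$$J_1\ge\tau^2\int_0^\tau\frac D{s^2}\,ds,\qquad J_2\ge-\int_0^\tau D\,ds.$$

The function $D$ is constant on each interval $[s_{i+1},s_i)$ and vanishes on $[0,s_N)$. For $1\le i<N$, the length of this interval is $s_is_{i+1}$ times its integral of $s^{-2}$, and $s_is_{i+1}\le(1-1/\theta_1)\tau^2$. Therefore

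$$J_1\ge0,\qquad J_2+(1-1/\theta_1)J_1\ge0.\tag{12}$$

Choose

$$\alpha=1+c(2+c)d,\qquad\beta=1-c^2d,\qquad\nu=\frac{\alpha-c/\theta^2}{1+c+1/\theta},\qquad\mu=\frac\nu\theta+\frac c{\theta^2},$$

and set

$$J=\beta J_1+\alpha J_2+c(2-2d-\mu)J_3+c\mu J_4+(\beta+c\mu)J_5.$$

With $a=p-cz$ and $b=cw-(1+c)p$, we claim that

$$k^2\|x_0\|^2-2(2\tau-1)f(x_N)=J+(1-d)\|a\|^2+d\|b\|^2+k^2\|q\|^2-\langle q,\mu a-\nu b\rangle.\tag{13}$$

To verify this, use $kx_0=kq-w$ and $2(2\tau-1)f(x_N)=2(2\tau-1)\phi_N+(1-c^2)\|z\|^2$, and split $J$ into three parts.

- Its function-value terms sum to $-2(2\tau-1)\phi_N$.
- Its quadratic terms without $q$ sum to $\|w\|^2-(1-d)\|a\|^2-d\|b\|^2-(1-c^2)\|z\|^2$.
- Its terms with $q$ sum to $\langle q,\mu a-\nu b-2kw\rangle$, because $\alpha=\mu+(1+c)\nu$, $\nu=\mu\theta-c/\theta$, and $2kd=1/\theta$.

It remains to show that the right side of (13) is nonnegative.

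First, $c(1+c)\le\theta_1$: the left side is $0$ for $N=1$, is $1$ for $N=2$, and is less than $2<\theta_1$ for $N\ge3$. Hence $\alpha-\beta=c(1+c)/\theta_1^2\le\alpha/\theta_1$, and (12) gives $\beta J_1+\alpha J_2\ge0$.

Suppose $N\ge2$. Then $\theta\ge2.8$, $d\le\frac15$, and

$$\alpha=1+\tfrac12c(1-c)(2+c)\le\tfrac{11}8,\qquad1+c+\frac1\theta=2+\frac{\theta-3}{\theta(\theta-1)}\ge1.96.$$

It follows that $0<\nu\le1/\sqrt2$ and $0<\mu\le\frac25$. The remaining weights in $J$ are therefore nonnegative, so $J\ge0$. Moreover,

$$\frac{\mu^2}{1-d}+\frac{\nu^2}d\le\frac15+\frac{\theta(\theta-1)}2\le(\theta-1)^2=4k^2.$$

By the Cauchy–Schwarz inequality,

$$\|\mu a-\nu b\|^2\le4k^2\big((1-d)\|a\|^2+d\|b\|^2\big).\tag{14}$$

If $N=1$, then $c=0$, $b=-a$, and $\mu+\nu=4k^2=1$, so $J\ge0$ and (14) hold as well.

Finally, $\langle q,\mu a-\nu b\rangle\le k^2\|q\|^2+\|\mu a-\nu b\|^2/(4k^2)$. Together with (14), this makes the right side of (13) nonnegative.

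### B.2 Equality

Take $f=h_\varepsilon$ with $\varepsilon=k/(2\tau-1)$, and $x_0=1$. Then $g_0=1$ and $q=0$. Lemma 2.1 is algebraic, so we may apply it to the trial values $g_1=\dots=g_N=-\varepsilon$. On $[0,\tau]$ these give

$$Y''=\frac{2(1/\theta+\varepsilon)}\tau>0,\qquad Y(\tau)=0,\qquad Y(0)=-k+\tau\varepsilon=-(\tau-1)\varepsilon\le0.$$

By convexity, $Y\le0$ on $[0,\tau]$. Thus $x_i=Y(s_{i+1})-\varepsilon\le-\varepsilon$ for $1\le i\le N$, and by induction the trial values are the true gradients. Hence $x_N=-\tau\varepsilon$ and $f(x_N)=\varepsilon^2(\tau-\frac12)=C_N$. ∎

## Appendix C. Proof of part 3 of Theorem 4.2

We place one shallow slope in each of infinitely many orthogonal planes. A run with horizon $N_k$ ends high on slope $k$. Much longer runs come back down that slope and are reflected into the next plane.

**The frictionless limit.** Let $v_i=\frac12(x_i-x_{i-1}^+)$. As $N\to\infty$, we have $\theta_0/N\to1/\sqrt2$ and $\theta_i/N\to1/2$ for each fixed $i\ge1$. The coefficients of (2) therefore converge to those of

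$$v_1=-g_0/\sqrt2,\qquad v_{i+1}=v_i-g_i,\qquad x_i^+=x_{i-1}^++v_i+v_{i+1}\qquad(i\ge1).\tag{15}$$

By induction on $i$, the pair $(x_{i-1}^+,v_i)$ of OGM-G converges to that of (15). The convergence is uniform over all $1$-smooth $f$ with $\nabla f(0)=0$ and all $x_0$ of norm $\sqrt2$.

**The path.** Let $n_1,e_1,n_2,e_2,\dots$ be an orthonormal basis of $\ell^2$. Put $\sigma_k=1/(k+1)$, $c_k=(1-\sigma_k^2)^{1/2}$, and

$$a_k=c_kn_k+\sigma_ke_k,\qquad b_k=-c_kn_k+\sigma_ke_k.$$

Integers $N_k\ge(k+1)^2$ will be chosen below. Set $M_k=2N_k$, $\gamma_k=c_k/N_k$, and $O_1=0$. Block $k$ consists of the points

$$P_{k,j}=O_k+2j\sigma_ke_k+2c_kj(1-j/M_k)n_k,\qquad0\le j\le M_k,$$

and $O_{k+1}=P_{k,M_k}+b_k+a_{k+1}$. Define affine functions $B_0(x)=-\sqrt2\langle a_1,x\rangle$ and, for $k\ge1$,

$$A_k(x)=\gamma_k\langle n_k,x-O_k\rangle,\qquad B_k(x)=\langle b_k-a_{k+1},x-O_{k+1}\rangle.$$

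Let $P$ be a point of block $m$. The projection of $P-O_k$ onto $\operatorname{span}(n_k,e_k)$ is $-a_k$ if $m<k$, and is $2M_k\sigma_ke_k+b_k$ if $m>k$. Since $2M_k\sigma_k^2\ge1$, the following statements hold.

- $A_k(P)\ge0$ if $m=k$, and $A_k(P)=-\gamma_kc_k$ otherwise.
- $\langle a_k,P-O_k\rangle$ equals $-1$ if $m<k$, and is nonnegative if $m\ge k$.
- $\langle b_k,P-O_{k+1}\rangle$ equals $0$ if $m>k$, and is at most $-1$ if $m\le k$. For $m=k$ it is convex in $j$, so it suffices to check $j=0$ and $j=M_k$.

The last two statements imply $B_k(P)\le0$ for all $k\ge0$.

**The function.** Let $\chi$ be the supremum of $0$ and all the $A_k$ and $B_k$. It is convex, nonnegative, and $\sqrt2$-Lipschitz, with $\chi(0)=0$. By the preceding inequalities, $\nabla B_{k-1}\in\partial\chi(O_k)$ and $\gamma_kn_k\in\partial\chi(P_{k,j})$.

Let $f(x)=\min_y\{\chi(y)+\frac12\|x-y\|^2\}$. This Moreau envelope is convex and $1$-smooth, with $f_\star=f(0)=0$. It satisfies $f(x)\ge\chi(x^+)$, and $\nabla f(P+g)=g$ whenever $g\in\partial\chi(P)$.

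Take $x_0=-\sqrt2a_1$, so that $f(x_0)=1$. By induction, the points $x_i^+$ of (15) run through the blocks in order. The gradient used is $\nabla B_{k-1}$ on arriving at $O_k$, and $\gamma_kn_k$ on arriving at $P_{k,j}$ with $j\ge1$. In particular, at $i=i_k:=1+\sum_{m<k}(M_m+1)$, iteration (15) has $x_{i-1}^+=O_k$ and $v_i=a_k$.

**Choice of horizons.** Every affine piece of $\chi$ has slope at most $\gamma_k$ in the direction $n_k$. This property passes to $\chi$ and then to $f$, so $\langle\nabla f,n_k\rangle\le\gamma_k$ everywhere.

Run OGM-G with $N=N_k\ge i_k$, and let $i=i_k$. Lemma 2.1 and $Z'=g$ give

$$x_N^+=x_{i-1}^++\frac{2\theta_i^2}{2\theta_i-1}v_i-\int_0^{\theta_i^2}g\,ds.$$

Therefore

$$f(x_N)\ge A_k(x_N^+)\ge\frac{c_k}N\Big(\langle n_k,x_{i-1}^+-O_k\rangle+\frac{2\theta_i^2}{2\theta_i-1}\langle n_k,v_i\rangle-\frac{c_k\theta_i^2}N\Big).$$

The index $i_k$ depends only on $N_1,\dots,N_{k-1}$. As $N_k\to\infty$, the right side tends to $c_k^2/2-c_k^2/4=c_k^2/4$, uniformly in all later choices.

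Choose $N_1<N_2<\cdots$ successively so that the right side is at least $c_k^2/4-1/k$. Then $\limsup_Nf(x^{(N)})\ge\frac14$, and part 1 gives equality. ∎

## Appendix D. Proof of inequality (10)

If $g(S)=0$, the trajectory is constant and there is nothing to prove. Assume $g(S)\ne0$.

We first find a node $\sigma_0\in[S/3,2S/3]$. This is immediate for the ODE. For the method, let $i$ be the last index with $s_i>2S/3$. If $i=0$, then $\theta_i\ge2$. If $i\ge1$, then $s_1>2S/3$ forces $\theta_0>3$, so $\theta_i^2>3$. Since $\theta_N^2$ and $\theta_{N-1}^2$ are below $3$, this gives $i\le N-2$ and again $\theta_i\ge2$. In both cases $s_{i+1}\ge s_i/2>S/3$, so we may take $\sigma_0=s_{i+1}$.

At any node $\sigma$, (6) gives $F(\sigma)\ge\ell_S(Y(\sigma))=F(S)-2\langle g(S),\int_\sigma^Su\,ds\rangle$. Combining this with $E(S)-E(\sigma)\ge3\int_\sigma^S\|u\|^2ds$ yields

$$\sigma\|u(\sigma)\|^2\le\int_\sigma^S\big(2\|g(S)\|\|u\|-3\|u\|^2\big)\,ds.\tag{16}$$

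By homogeneity, take $S=1$ and $\|g(S)\|=1$. Let $\rho$ be the supremum of $\|u(s)\|/(1-s)$ over $[\sigma_0,1)$. We may suppose $\rho>1$. The ratio tends to $1$ as $s\to1$ by (4), so the supremum is attained. It is attained at a node $\sigma$, because for the method $\|u\|$ is convex between nodes.

Let $\psi(r)=2r-3r^2$ for $0\le r\le\frac13$, and $\psi(r)=\frac13$ for $r\ge\frac13$. This function is concave and nondecreasing, vanishes at $0$, and dominates $2r-3r^2$. Hence $\psi(\|u(s)\|)\le\rho\,\psi(1-s)$, and (16) gives

$$\rho\,\sigma(1-\sigma)^2\le\int_0^{1-\sigma}\psi(r)\,dr.$$

For $\sigma\ge\frac23$, the right side equals $\sigma(1-\sigma)^2$, contradicting $\rho>1$. For $\sigma\in[\frac13,\frac23]$, it equals $\frac8{27}-\frac\sigma3$. This is at most $\frac54\sigma(1-\sigma)^2$, because the latter is concave on that interval and the inequality holds at both endpoints. Thus $\rho\le\frac54$. ∎
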